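\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Dia}{\mathop\lozenge}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\dist}{\mathrm{dist}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{On the power of summation to express and \\ approximate maximization in \\ message-passing neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare sum and max aggregation in message-passing neural networks built from continuous functions, uniformly over all graphs with real features from a convex domain. The two have only trivial functions in common: whatever both can express exactly depends only on a node's own features and on whether the node is isolated. In particular, the maximum over the neighbors is not expressible in the language MPLang, which answers a question of Geerts, Steegmans and Van den Bussche. We then determine the cost of approximating this maximum, for features in $[0,1]$, by MPLang expressions with $m$ aggregations. With globally Lipschitz activation functions, such as ReLU, the infimum of the error is exactly $1/(2m+2)$, whatever the depth. With arbitrary continuous activation functions and depth $L\le m$, it is $\Theta(1/(mL))$. The lower bounds extend, up to a constant factor, to every nontrivial max network.
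\end{abstract}

\section{Introduction}

The designer of a message-passing neural network (MPNN) \cite{gilmer} must decide how a node combines the messages of its neighbors. The sum is usually regarded as the most expressive choice, because on a countable feature domain it can encode the whole multiset of messages \cite{xu}. The maximum, on the other hand, has been found to work better when a network must execute a graph algorithm on graphs larger than those seen in training \cite{velickovic}.

A comparison that accounts for such uses should allow real features, and should require one network to work on all graphs. This is the setting of Geerts, Steegmans and Van den Bussche \cite{gsv}, who call the functions so computed \emph{global feature map transformers (GFMTs)}. Their language MPLang closes the input features under affine operations, summation over neighbors, and arbitrary continuous activation functions. Having related MPLang to MPNNs, they ask what MPLang itself can express, and specifically whether it can express the maximum of the neighbors' features.

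Two things make lower bounds for MPLang difficult. The activation functions have no algebraic or differentiable structure that an argument could use. Also, messages travel in both directions, so a node can tell its neighbors what it has learned and they can adapt what they send next.

We overcome both difficulties, and compare sum with max both exactly and approximately. Features come from a convex subset of $\Rb^d$. Call a GFMT \emph{trivial} if its value at a node depends only on that node's features and on whether it is isolated. Our results are the following.
\begin{enumerate}
\item A GFMT that is expressible both by a sum network and by a max network is trivial (Theorem~\ref{thmexact}). Both networks may have any depth and use arbitrary continuous functions, and a message may depend on its receiver as well as its sender.

\item An MPLang expression with $m$ aggregations and globally Lipschitz activation functions has error $\Omega(1/m)$ against any fixed nontrivial max network. For the maximum of features in $[0,1]$, the infimum of the error is exactly $1/(2m+2)$, and ReLU at depth one approaches it (Theorem~\ref{thmlip}). Rosenbluth, T\"onshoff and Grohe \cite{rtg} left open whether their ReLU simulation of max by sum, of size $O(1/\epsilon)$, can be improved. It cannot.

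\item With arbitrary continuous activation functions, depth does help. With $m$ aggregations and depth $L$, the error against any fixed nontrivial max network is $\Omega(1/(mL))$. On compact domains, and for $L$ between the depth of the target and $m$, this is attained for every target in the Lipschitz max analogue of MPLang (Theorem~\ref{thmcont}). For nontrivial targets of that kind, error $\epsilon$ therefore costs $\Theta(\epsilon^{-1/2})$ aggregations.
\end{enumerate}
The last two results concern approximation over \emph{all} graphs, with messages that depend on the sender only, as in MPLang. Both conditions are necessary (Example~\ref{exlse}).

Section~\ref{secrel} reviews earlier work and Section~\ref{secdefs} gives the definitions. Section~\ref{secexact} proves the first result. Section~\ref{secfeedback} develops the tool shared by the other two, which are proved in Sections \ref{seclip} and~\ref{seccont}. Section~\ref{seconc} lists open questions.

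We use Brouwer's fixed point theorem and basic convex geometry \cite{schneider}.

\section{Related work} \label{secrel}

Uniform expressiveness has mostly been studied for Boolean features, beginning with the connection to graded modal logic \cite{barcelo}. There, every node classifier expressible with max is also expressible with sum; see Soeteman et al.~\cite{soeteman} for an account that allows arbitrary combination functions. Recent work on MPLang separates particular activation functions from each other \cite{logical-view,boolean-relu}, and Grohe and Rosenbluth \cite{targeted} study the effect of letting messages depend on their receiver.

For real features, Wagstaff et al.~\cite{wagstaff} show that the maximum of $n$ numbers cannot be written as $\rho(\sum_i\phi(x_i))$ with continuous $\phi:\Rb\to\Rb^m$ and $m<n$. Corso et al.~\cite{pna} bound the number of continuous aggregators needed to distinguish all multisets of a given size. These results concern a single round of aggregation. Theorem~\ref{thmexact} covers any number of rounds and every nontrivial max network, although its degree bound is exponential in $m$ rather than linear.

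Closest to our work is that of Rosenbluth et al.~\cite{rtg}, on ReLU networks. They prove that sum networks of size $O(1/\epsilon)$ approximate max networks on bounded features, and that approximation can fail on unbounded features. The upper bound in Theorem~\ref{thmlip} is theirs, apart from the explicit constant. We supply the matching lower bound, and extend their inapproximability result for the maximum to all continuous activation functions, for features ranging over $\Rb$.

Our proofs draw on two other areas. Lemma~\ref{lemcomp} combines the Shapley--Folkman lemma with the idea, used by Banakh, Jab{\l}o\'nska and Jab{\l}o\'nski \cite{banakh}, that lattice translates of a sum of continua cover the space. Lemma~\ref{lemelim} follows the round elimination method of distributed computing \cite{linial,brandt}. Its outputs are convex sets, which we handle with an elementary quantitative Helly theorem in the spirit of \cite{bkp}.

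\section{Models and languages} \label{secdefs}

\subsection{GFMTs and MPLang}

Graphs are finite, undirected and loop-free, unless stated otherwise. Every node $v$ carries a feature vector $\chi(v)$ from a fixed nonempty \emph{convex} set $X\subseteq\Rb^d$. A GFMT assigns a real number to every node of every such graph. We write $\dist_X(T,T')$ for the supremum of $|T-T'|$ over all graphs, all features from $X$, and all nodes. Triviality is also understood relative to $X$.

The expressions of MPLang \cite{gsv} are
\[ e ::= 1 \mid P_i \mid ae \mid e+e \mid f(e) \mid \Dia e, \]
with $a\in\Rb$ and $f:\Rb\to\Rb$ continuous. Here $P_i$ is the $i$-th feature of the current node, and $\Dia e$ is the sum of $e$ over its neighbors. An \emph{aggregation} of $e$ is a subexpression of the form $\Dia e'$; repeated occurrences are counted once. The \emph{depth} of $e$ is the nesting depth of $\Dia$. We call $e$ \emph{Lipschitz} if every $f$ in it is globally Lipschitz, as ReLU, the sigmoid, tanh and GELU are.

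Computation inside a node is not charged. Thus a sum MPNN with $L$ layers and feature dimensions at most $W$ gives an expression of depth at most $L$ with at most $WL$ aggregations, even if its updates are arbitrarily large feedforward networks.

\emph{MaxLang} is defined in the same way, with the maximum over the neighbors in place of the sum. The empty maximum is $0$. We write $\Tmax$ for the maximum of $P_1$ over the neighbors, with $d=1$; this is the GFMT $T_3$ of \cite{gsv}.

\subsection{Sum networks and max networks}

A \emph{sum network with $m$ channels} consists of continuous real-valued functions $\phi_1,\dots,\phi_m,\rho$. It computes $h_0(v)=\chi(v)$ and
\[ h_j(v)=\Bigl(h_{j-1}(v),\ \sum_{u\in N(v)}\phi_j\bigl(h_{j-1}(v),h_{j-1}(u)\bigr)\Bigr), \]
where $N(v)$ is the set of neighbors of $v$, and it outputs $\rho(h_m(v))$. We call $h_m(v)$ the \emph{state} of $v$. A \emph{max network} has a maximum in place of each sum.

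MPLang and MaxLang expressions are such networks, with one channel per aggregation and with each $\phi_j$ ignoring its first argument. Mean aggregation and softmax attention are quotients of sums. On graphs of bounded degree with features in a compact set, their denominators are bounded away from zero at non-isolated nodes, so there they are sum networks too.

\begin{example} \label{exlse}
Let $X=[0,1]$ and $\beta>0$. At a node of degree $n\ge1$, the number $\beta^{-1}\log\sum_{u}e^{\beta\chi(u)}$ is within $(\log n)/\beta$ of $\Tmax$. Under a degree bound, one aggregation therefore achieves any accuracy. On all graphs, a sum network does the same with two channels, by computing $n$ first and choosing $\beta$ accordingly. This is not available in MPLang, where a node sends the same message to all its neighbors, whatever their degrees.
\end{example}

\subsection{Contexts}

A \emph{context} $C$ is a tree with features and two marked nodes $v_0$ and $w_0$, possibly equal. An \emph{extension} of $C$ is obtained by attaching finitely many new trees to $w_0$, each by a single edge. Its \emph{trace} is the set of features of the new neighbors of $w_0$. The next lemma contains all that our lower bounds use about max networks. Continuity for compact sets refers to the Hausdorff metric.

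\begin{lemma} \label{lemcontext}
Let $T$ be a nontrivial max network with $b$ channels. There are a context $C$, a continuous increasing family of compact convex sets $X_t\subseteq X$ for $t\in[0,1]$, subsets $Z_t\subseteq X_t$ with $1\le|Z_t|\le b$, and a continuous function $g$ with $g(0)\ne g(1)$, with the following property. In every extension of $C$ whose trace contains $Z_t$ and is contained in $X_t$, the value of $T$ at $v_0$ is $g(t)$.
\end{lemma}
\begin{proof}
The value of $T$ at a node is its value at the root of the tree of non-backtracking walks of length at most $b$ from that node. Let $r$ be least such that, on rooted trees with at least two nodes, the value at the root depends only on the part within distance $r$. By nontriviality, $1\le r\le b$.

There are thus two trees of height at most $r$, each with at least two nodes, that agree up to distance $r-1$ and have different values. Transform one into the other by replacing the children of one node at distance $r-1$ at a time. Some step changes the value. This gives a tree $C_0$ with root $v_0$, a childless node $w_0$ at distance $r-1$, and two families of leaves that yield different values when attached to $w_0$.

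We may assume both families are nonempty. For $r=1$ they already are. For $r>1$, join $w_0$ to the copy of its parent in a second copy of $C_0-w_0$. No state changes, since maxima ignore repetitions. Cutting at distance $r$ shows that the empty family yields the same value as one leaf with the parent's feature.

For nonempty compact $Y\subseteq X$, let $F(Y)$ be the value at $v_0$ when one leaf for every $x\in Y$ is attached to $w_0$. By induction on the channels, all maxima exist, the states in $C_0$ are continuous in $Y$, and the state of the leaf $x$ is continuous in $(Y,x)$. Repeated leaves have no effect, so we have found finite sets $A,B$ with $F(A)\ne F(B)$. Put $Y=\conv(A\cup B)$, and assume without loss of generality that $F(A)\ne F(Y)$. Choose $a\in A$ and define
\[ X_t=(1-t)a+tY,\qquad g(t)=F(A\cup X_t). \]
Let $C$ be $C_0$ with the leaves $A$ attached.

In the computation of $g(t)$, pick for each channel a leaf from $X_t$ that sends the largest message among those leaves. Let $Z_t$ consist of the picks. Deleting other leaves from $X_t$ changes no remaining state. Finally, the new neighbors of $w_0$ are at distance $r$ from $v_0$, so whatever lies behind them is irrelevant.
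\end{proof}

We fix such data for $T$ and put $\nu_T=|g(1)-g(0)|>0$.

\begin{example} \label{exmax}
For $\Tmax$ and $[0,\nu]\subseteq X$, we can take a single node for $C$, with $X_t=[0,t\nu]$ and $Z_t=\{t\nu\}$. Then $\nu_T=\nu$.
\end{example}

Given $q\ge1$, choose $t_0<\dots<t_q$ with $g(t_i)=g(0)+\frac iq(g(1)-g(0))$, and write $X^i=X_{t_i}$ and $Z^i=Z_{t_i}$. An extension has \emph{level $i$} if its trace lies between $Z^i$ and $X^i$. If the values of an expression $e$ at $v_0$ differ by at most $\theta$ in two extensions of levels $i-1$ and $i$, then
\begin{equation} \label{eqgap}
\dist_X(e,T)\ge \tfrac12(\nu_T/q-\theta).
\end{equation}

\section{Exact expressiveness} \label{secexact}

\begin{theorem} \label{thmexact}
A GFMT that is expressible over the convex set $X$ both by a sum network and by a max network is trivial. More precisely, let $T$ be a nontrivial max network. Every sum network with $m\ge1$ channels differs from $T$ on some tree of degree $O(m^22^m)$ with features in a compact subset of $X$. This subset and the implied constant depend only on $T$ and $X$.
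\end{theorem}

The idea is that many neighbors can jointly make up for a change in a few others. Their number must be fixed before we know their messages, since the network can read the degree. We therefore need statements that are uniform over all continuous message functions.

Let $P$ be a nonempty compact convex set and $0<\delta\le1$. A point $c$ is \emph{$\delta$-deep} in $P$ if $c\in\delta p+(1-\delta)P$ for every $p\in P$. This implies $c+\delta(P-P)\subseteq P$. The $\delta$-deep points form a closed convex subset of $P$. Being $\delta$-deep is preserved by linear maps, and by limits of the pair $(c,P)$.

\begin{lemma} \label{lemdeep}
Let $P'$ be the projection of $P\subseteq\Rb^j$ to the first $j-1$ coordinates. Every $\delta$-deep point $c'$ of $P'$ extends to a $(\delta/2)$-deep point of $P$. In particular, $P$ has a $2^{-j}$-deep point.
\end{lemma}
\begin{proof}
Let $c$ be the midpoint of the fiber of $P$ over $c'$. Given $p\in P$, there is $r\in P$ such that $y=\delta p+(1-\delta)r$ lies in this fiber. So does $2c-y$, and
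$c=\frac\delta2p+\frac{1-\delta}2r+\frac12(2c-y)$.
For the last claim, start from the $1$-deep point of $\Rb^0$.
\end{proof}

A \emph{continuum} is a nonempty compact connected set. The Shapley--Folkman lemma says that each point of $\sum_i\conv A_i\subseteq\Rb^m$ is a sum of points $a_i\in\conv A_i$, with $a_i\in A_i$ for all but at most $m$ indices.

\begin{lemma} \label{lemcomp}
Let $Q_1,\dots,Q_\Delta\subseteq\Rb^m$ be continua, let $N,b\ge1$ be integers, and put
\[ K=\conv\bigcup_j(Q_j-Q_j),\qquad P=N\sum_j\conv Q_j. \]
Suppose $c+\delta(P-P)\subseteq P$, where $0<\delta\le1$, $\lambda\ge0$ and
$\delta N\ge b(\lambda+1)+5m^2$.
Then for all $y_1,\dots,y_b\in Q_1+\lambda K$, the point $c-y_1-\dots-y_b$ is a sum of $N-b$ points of $Q_1$ and $N$ points of each other $Q_j$.
\end{lemma}
\begin{proof}
Choose a basis $e_1,\dots,e_r$ of $V=\spn K$ from $\bigcup_j(Q_j-Q_j)$ with largest absolute determinant. Write $e_l=a'_l-a_l$ with $a_l,a_l'\in Q_{j(l)}$. By Cramer's rule, $K$ lies in $\Pi=\{\sum_l\alpha_le_l:|\alpha_l|\le1\}$.

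We first claim that every point of $m\Pi$ has the form
\begin{equation} \label{eqlattice}
\sum_l(q_l-a_l+n_le_l),\qquad q_l\in Q_{j(l)},\ n_l\in\mathbb Z,\ |n_l|\le2m.
\end{equation}
For $\epsilon>0$, the open $\epsilon$-neighborhood of $Q_{j(l)}-a_l$ in $V$ is connected, so it contains a path $\gamma_l:[0,1]\to V$ from $0$ to $e_l$. Extend the path to $\Rb$ by $\gamma_l(t+1)=\gamma_l(t)+e_l$. The map $t\mapsto\sum_l\gamma_l(t_l)$ differs from a linear isomorphism $\Rb^r\to V$ by a bounded continuous map, so it is onto by Brouwer's theorem. For a fixed target point, the integer parts of the $t_l$ stay bounded as $\epsilon\to0$, and a subsequence yields the $q_l$ and $n_l$. Since $\sum_l(q_l-a_l)\in m\Pi$, we have $|n_l|\le2m$. This proves the claim.

Think of $N$ available copies of each $Q_j$. For every $l$, reserve $4m+1$ copies of $Q_{j(l)}$, at most $5m^2$ in all. Let $o=\sum_l(a_l+2m(a_l+a_l'))$. The sum of $o$ and \eqref{eqlattice} is
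\[ \sum_l\bigl(q_l+(2m+n_l)a_l'+(2m-n_l)a_l\bigr), \]
so these copies can produce every point of $o+m\Pi$. Set aside $b$ further copies of $Q_1$. Let $P'$ be the sum of the convex hulls of all copies reserved or set aside, and $P''$ that of the remaining copies. With $y=\sum_iy_i$, we have
\[ P'-o-y\subseteq(5m^2+b(\lambda+1))K\subseteq\delta NK\subseteq\delta(P-P). \]
Hence $(c-o-y)+P'\subseteq P=P''+P'$. Comparing support functions gives $c-o-y\in P''$. By Shapley--Folkman, this point is a sum of points from the remaining copies plus an error $z\in mK\subseteq m\Pi$. The reserved copies supply $o+z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmexact}]
Apply Lemma~\ref{lemcontext}, and attach $N=2^{m+1}(b+5m^2)$ leaves with features $x_1,\dots,x_N\in X_1$ to $w_0$. Suppose that a sum network with $m$ channels agrees with $T$ on all these trees.

Let $z\in\Rb^m$ be the total contribution of the new leaves to the channels of $w_0$. The states in $C$ are continuous functions of $z$. A leaf with feature $x$ contributes $f(x,z)$, where $f$ is continuous and $f_j$ depends only on $x,z_1,\dots,z_{j-1}$. So $z$ is the unique solution of $z=\sum_if(x_i,z)$, and it determines the output at $v_0$.

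Fix $t>0$. Using Lemma~\ref{lemdeep}, choose $z_1,\dots,z_m$ in turn so that $z$ is $2^{-m}$-deep in $P_t$, where $P_s=N\conv f(X_s,z)$. Then $z+2^{-m-1}(P_t-P_t)$ is a compact subset of the relative interior of $P_t$. As $s$ increases to $t$, the convex subsets $P_s$ converge to $P_t$, so they eventually contain this set. For all $s\le t$ close enough to $t$ we thus have
\[ z+2^{-m-1}(P_s-P_s)\subseteq P_s. \]
Lemma~\ref{lemcomp}, with $\Delta=1$ and $\lambda=0$, gives $x_1,\dots,x_N\in X_s$ that include $Z_s$ and satisfy $\sum_if(x_i,z)=z$. Hence $g(s)=g(t)$ for all these $s$.

So every value of $g$ is taken at a rational argument. A continuous function on $[0,1]$ with countable range is constant, contradicting $g(0)\ne g(1)$.
\end{proof}

\section{Controlling the feedback} \label{secfeedback}

The last proof gives no lower bound on $t-s$, and by Example~\ref{exlse} there is none for general sum networks. For MPLang we can do more. We give each neighbor of $w_0$ many further neighbors, whose messages cancel whatever $w_0$ tells it.

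Fix the data of Lemma~\ref{lemcontext} and an MPLang expression $e$ of depth $L$. List its aggregations $\Dia e_1,\dots,\Dia e_m$, with $m\ge1$, in order of their depths $\ell_1\le\dots\le\ell_m$. The state of a node is $a=(x,c)$, where $x$ is its feature and $c_j$ is the value of $\Dia e_j$. Its \emph{message} $\phi(a)\in\Rb^m$ lists the values of $e_1,\dots,e_m$. The coordinate $\phi_j$ depends only on $x$ and on the $c_i$ with $\ell_i<\ell_j$. On any locally finite graph, the states are therefore the unique solution of
\begin{equation} \label{eqstate}
c(v)=\sum_{u\in N(v)}\phi(\chi(u),c(u)).
\end{equation}

If the neighbors of $w_0$ outside $C$ send it the total $z$, then the states in $C$ are continuous functions of $z$. Let $\psi(z)$ be the resulting message of $w_0$. Again $\psi_j$ depends only on the $z_i$ with $\ell_i<\ell_j$. Consequently:
\begin{itemize}
\item[($*$)] The first $j$ coordinates $\psi_{\le j}(\phi(a_1)+\dots+\phi(a_n))$ depend only on the features in $a_1,\dots,a_n$ and on their channels of depth at most $\ell_j-2$.
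\end{itemize}
When we apply $\phi$ to a partial state, we fill in the missing coordinates with zeros.

A \emph{tower} is a sequence of compact sets $S_0=X_1$ and $S_j\subseteq S_{j-1}\times\Rb$, for $1\le j\le m$, such that the fiber of $S_j$ over each point of $S_{j-1}$ is a nonempty interval. For a continuum $Y\subseteq X_1$, let $S_j|Y$ be the set of elements with feature in $Y$. It projects onto $Y$, and it is a continuum: a compact space that maps continuously onto a connected metric space with connected fibers is connected.

A \emph{skeleton of degree $\Delta$} is the $\Delta$-regular tree, properly two-colored into \emph{senders} and \emph{receivers}, with a positive integer label $n(w)$ on each receiver $w$. It is a single edge if $\Delta=1$, and infinite otherwise. The \emph{$k$-view} of a sender is the isomorphism type of the labeled ball of radius $2k$ around it.

Given a skeleton, we define sets $S_j(u)$ for all senders $u$ simultaneously, starting from $S_0(u)=X_1$. For $w\in N(u)$, let $B_j(u,w)$ be the set of all sums of messages of $n(w)-1$ states from $S_j(u)$ and $n(w)$ states from $S_j(u')$ for each other neighbor $u'$ of $w$. Put $R=4^m(1+5m^2)$. For $a=(x,c_1,\dots,c_{j-1})\in S_{j-1}(u)$, let
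\begin{align*}
Q_j(u,w,a)&=\{\psi_{\le j}(\phi(a)+y):y\in B_{j-1}(u,w)\},\\
P_j(u,a)&=R\sum_{w\in N(u)}\conv Q_j(u,w,a).
\end{align*}
We put $(a,c_j)$ in $S_j(u)$ if $(c_1,\dots,c_j)$ is $2^{-m-j}$-deep in $P_j(u,a)$. Write $S(u)=S_m(u)$.

\begin{lemma} \label{lemrealize}
\leavevmode
\begin{enumerate}
\item The sets $S_j(u)$ form a tower for each sender $u$.
\item For fixed $\Delta$ and $Y$, the set $\phi(S(u)|Y)$ depends only on the $k$-view of $u$, where $k=\lfloor(L-1)/2\rfloor$.
\item Let $w$ be a receiver. Choose any $n(w)$ states from $S(u)$ for each $u\in N(w)$, allowing repetitions. Then $C$ has an extension in which the new neighbors of $w_0$ have exactly these states.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on $j$. The compact set $P_j(u,a)$ is continuous in $a$, so $S_j(u)$ is compact. Its fibers are convex. By ($*$) and the surjectivity of the earlier projections, $P_j(u,a)$ projects onto the set $P_{j-1}$ in which $(c_1,\dots,c_{j-1})$ is $2^{-m-j+1}$-deep; for $j=1$ this set is $\Rb^0$. The fibers are therefore nonempty, by Lemma~\ref{lemdeep}.

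(2) We show that $S_j(u)$ depends only on the $\lfloor\ell_j/2\rfloor$-view of $u$. If $\ell_j=1$, then $\psi_{\le j}$ is constant and no label is used. Otherwise let $i$ be the number of channels of depth at most $\ell_j-2$. By ($*$) and (1), we can replace $B_{j-1}$ by $B_i$ in the definition of $Q_j$. So $S_j(u)$ is determined by $S_{j-1}(u)$, the adjacent labels, and the sets $S_i(u')$ within distance two, and the claim follows by induction. Messages use only channels of depth at most $L-1$.

(3) We grow a tree outward from $C$, assigning intended states. First give $w_0$ new neighbors with the chosen states, each representing the sender from whose set its state was drawn. The node $w_0$ represents $w$.

Consider a new node that represents $u$ and has intended state $a=(x,c)\in S(u)$. Its parent represents some $w_1\in N(u)$. Write $Q(w')$ for $Q_m(u,w',a)$, ignoring the last coordinate of $a$. These sets are continua by (1), and the intended message of the parent lies in $Q(w_1)$. Apply Lemma~\ref{lemcomp} with $N=R$, $\delta=4^{-m}$, $b=1$ and $\lambda=0$. It writes $c$ as the parent's message plus a sum of points from the sets $Q(w')$.

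Each such point has the form $\psi(\phi(a)+y)$ with $y\in B_m(u,w')$. For each, attach a fresh copy of $C$ to our node, by an edge to the copy of $w_0$. This copy of $w_0$ represents $w'$. Give it new neighbors whose intended states are those that produce $y$, and repeat the process for them.

The result is a locally finite tree. In each copy of $C$, assign the states determined by its incoming total. The assigned states satisfy \eqref{eqstate}, so they are the actual states. Finally, delete all nodes outside the original $C$ at distance more than $L+1$ from $w_0$. This does not change the states in $C$ or those of the new neighbors of $w_0$.
\end{proof}

\section{Lipschitz activation functions} \label{seclip}

\begin{theorem} \label{thmlip}
Let $T$ be a nontrivial max network over the convex set $X$, and let $m\ge1$.
\begin{enumerate}
\item Every Lipschitz MPLang expression $e$ with at most $m$ aggregations satisfies $\dist_X(e,T)\ge\nu_T/(2m+2)$.
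\item If $X$ is compact and $T$ is a Lipschitz MaxLang expression, then error $O(1/m)$ is achieved with at most $m$ aggregations and ReLU as the only activation function.
\item For $\Tmax$ and $X=[0,1]$, the infimum of the error in (1) is exactly $1/(2m+2)$. It is approached by ReLU expressions of depth one.
\end{enumerate}
\end{theorem}

We use the skeleton consisting of one edge $uw$, with label $n$. The diameter of $S(u)$ may grow with $n$. For Lipschitz expressions we can keep a part that does not.

\begin{lemma} \label{lembounded}
If $e$ is Lipschitz, there is a tower $S'_j\subseteq S_j(u)$ such that the diameter of $\phi(S'_m)$ is bounded independently of $n$.
\end{lemma}
\begin{proof}
Let $B=B_m(u,w)$ and fix $x^\circ\in X_1$. Using Lemma~\ref{lemdeep} and ($*$), choose $c^\circ$ one coordinate at a time so that, with $a^\circ=(x^\circ,c^\circ)$, the point $c^\circ$ is $2^{-m}$-deep in $R\conv\psi(\phi(a^\circ)+B)$.

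Let $S_0'=X_1$. For $a=(x,c_1,\dots,c_{j-1})\in S'_{j-1}$, put $(a,c_j)$ in $S'_j$ if $(c^\circ,c_1,\dots,c_j)$ is $2^{-m-j}$-deep in
\[ R\conv\bigl\{\bigl(\psi(\phi(a^\circ)+y),\ \psi_{\le j}(\phi(a)+y)\bigr):y\in B\bigr\}\subseteq\Rb^{m+j}. \]
This is a tower, by the argument for Lemma~\ref{lemrealize}(1). Projecting to the last $j$ coordinates shows that $S'_j\subseteq S_j(u)$.

Membership in the displayed set implies that $c_j-c_j^\circ$ is $R$ times a convex combination of numbers $\psi_j(\phi(a)+y)-\psi_j(\phi(a^\circ)+y)$. The maps $\phi$ and $\psi$ are globally Lipschitz and do not depend on $n$. By ($*$),
\[ |c_j-c_j^\circ|\le\Lambda\Bigl(\|x-x^\circ\|+\sum_{i<j}|c_i-c_i^\circ|\Bigr) \]
for a constant $\Lambda$ independent of $n$. Induction on $j$ bounds the diameter of $S'_m$, and hence that of $\phi(S'_m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmlip}]
(1) We may assume that $e$ has exactly $m$ aggregations. Take $q=m+1$ in the definition of levels, and put
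\[ Y_i=\phi(S'_m|X^i),\qquad K_i=\conv(Y_i-Y_i). \]
The symmetric convex sets $K_0\subseteq\dots\subseteq K_q$ lie in a ball independent of $n$. By Blaschke's selection theorem, they converge to sets $K_i^\infty$ along some sequence $n\to\infty$. Since $q>m$, two consecutive limits have the same span. So $K_i^\infty\subseteq\lambda K_{i-1}^\infty$ for some $i$ and $\lambda$.

Let $\theta>0$. Take $n\ge2^m(b(\lambda+1)+5m^2)$ in the sequence, so large that every point of $K_i$ is within $\theta$ of $\lambda K_{i-1}$. Then every point of $Y_i$ is within $\theta$ of $Y_{i-1}+\lambda K_{i-1}$. Let $c$ be $2^{-m}$-deep in $n\conv Y_{i-1}$.

Choose $b$ states in $S'_m|X^{i-1}$ whose features cover $Z^{i-1}$. Lemma~\ref{lemcomp} completes them, within $S'_m|X^{i-1}$, to $n$ states with total message $c$. Next choose $b$ states in $S'_m|X^i$ whose features cover $Z^i$. Applying the same lemma to points within $\theta$ of their messages completes them to $n$ states with total message within $b\theta$ of $c$.

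Lemma~\ref{lemrealize}(3) turns the two lists into extensions of levels $i-1$ and $i$. The value of $e$ at $v_0$ is a fixed Lipschitz function of the total message, so the two values differ by $O(\theta)$. Apply \eqref{eqgap} and let $\theta\to0$.

(3) The lower bound is (1) with Example~\ref{exmax}. For the upper bound, let $M\in[0,1]$ be the maximum, let $s\ge1$ be an integer, and let $0<\gamma<1/(s+1)$. An \emph{$i$-th threshold test} is a number $y_i\in[0,1]$ that is $0$ if $M\le i/(s+1)$ and is $1$ if $M\ge i/(s+1)+\gamma$. Locating $M$ between consecutive multiples of $1/(s+1)$ shows that
\begin{equation} \label{eqdecode}
\Bigl|M-\frac{1/2+y_1+\dots+y_s}{s+1}\Bigr|\le\frac1{2s+2}+\gamma.
\end{equation}
Let $[z]=\min(1,\max(0,z))$, which is a difference of two ReLUs, and let $r_i(x)=[(x-i/(s+1))/\gamma]$. Then $[\Dia r_i(P_1)]$ is an $i$-th threshold test. Take $s=m$ and let $\gamma\to0$.

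(2) Every subexpression of $T$ has values in a bounded interval, uniformly over all graphs. Replace the maxima from the inside out. For each, clip its argument to such an interval, rescale to $[0,1]$, apply \eqref{eqdecode}, and scale back. The result is constant at isolated nodes, and a multiple of $1-[\Dia1]$ corrects it to $0$ there. Maxima do not increase uniform errors, and the other operations are Lipschitz. So $s$ tests per maximum give error $O(1/s)$ with $O(s)$ aggregations. For bounded $m$, the expression $0$ suffices.
\end{proof}

\section{Arbitrary activation functions} \label{seccont}

Without the Lipschitz condition, one aggregation can carry several threshold tests. Their number is governed by the depth.

\begin{theorem} \label{thmcont}
Let $T$ be a nontrivial max network over the convex set $X$. For $m,L\ge1$, let $E_T(m,L)$ be the infimum of $\dist_X(e,T)$ over all MPLang expressions $e$ with at most $m$ aggregations and depth at most $L$.
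\begin{enumerate}
\item $E_T(m,L)\ge\nu_T/(2mL+2)$.
\item If $X$ is compact and $T$ is a Lipschitz MaxLang expression of depth $L_0$, then $E_T(m,L)=\Theta(1/(mL))$ for $L_0\le L\le m$. The constants depend only on $T$ and $X$.
\item For $T=\Tmax$, $X=[0,1]$ and odd $L<m$,
\[ \frac1{2(mL+1)}\le E_T(m,L)\le\frac1{2(m-L)L}. \]
\end{enumerate}
\end{theorem}

The depth never exceeds the number of aggregations, and $\nu$ in Example~\ref{exmax} is arbitrary when $X=\Rb$. Together with Theorem~\ref{thmlip}, we obtain:

\begin{corollary}
Let $X$ be compact and convex, and let $T$ be a nontrivial Lipschitz MaxLang expression. The least number of aggregations with which MPLang approximates $T$ within $\epsilon$ on all graphs is $\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$. For Lipschitz MPLang it is $\Theta(\epsilon^{-1})$. Over $X=\Rb$, no MPLang expression is at finite distance from $\Tmax$.
\end{corollary}

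\subsection{The upper bounds}

The neighbors of a node cannot agree on a common scale for their messages. They can, however, each compute a list of scales such that any one neighbor's $l$-th scale outweighs all the neighbors' $(l-1)$-th scales together.

Let $L=2k+1$. Define $A_0=1$ and
\[ B_j=\Dia A_{j-1}\quad(1\le j\le k+1),\qquad A_j=1+2\Dia(B_j^2)\quad(1\le j\le k). \]
These use $L$ aggregations. For adjacent $u$ and $v$, we have
\[ B_j(v)\ge\deg v,\qquad B_j(v)\ge A_{j-1}(u),\qquad A_j(u)\ge2B_j(v)^2. \]
Put $V_0=0$ and
\begin{align*}
(V_1,\dots,V_L)&=(1/A_k,\dots,1/A_1,\ 1,\ A_1,\dots,A_k),\\
(\theta_1,\dots,\theta_L)&=(1/(2B_{k+1}),\dots,1/(2B_1),\ B_1,\dots,B_k).
\end{align*}
The three inequalities give, for adjacent $u,v$ and $1\le l\le L$,
\begin{equation} \label{eqscales}
(\Dia V_{l-1})(v)\le\theta_l(v),\qquad V_l(u)\ge2\theta_l(v).
\end{equation}

Given $L$ threshold indices $i_1<\dots<i_L$, let each node send
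\[ \mu=\sum_{l=1}^L r_{i_l}(P_1)\,(V_l-V_{l-1}). \]
All terms are nonnegative at non-isolated nodes, by \eqref{eqscales}. If the node's feature is at most $i_l/(s+1)$, then $\mu\le V_{l-1}$. If it is at least $i_l/(s+1)+\gamma$, then $\mu\ge V_l$. Hence $[(\Dia\mu)/\theta_l-1]$ is an $i_l$-th threshold test, for every $l$.

All of this is in MPLang. Products are obtained from squares, and we take reciprocals of the $A_j$ and $B_j$ with the function $1/\max(1,z)$. The tests have depth $L$ and vanish at isolated nodes. With $m-L$ aggregations $\Dia\mu$ we get $s=(m-L)L$ tests. For small $\gamma$, \eqref{eqdecode} gives the upper bound in Theorem~\ref{thmcont}(3).

For part (2), let $T$ contain $m_0$ maxima. We may assume $m\ge2m_0$, since otherwise $mL$ is bounded and the expression $0$ suffices. Let $L'$ be the largest odd integer not exceeding $\min(L-L_0+1,m/2)$; then $L'=\Omega(L)$. Compute the scales for $L'$ once. Replace each maximum as in Theorem~\ref{thmlip}(2), using $\lfloor m/(2m_0)\rfloor$ aggregations with $L'$ tests each. There are at most $m$ aggregations, the depth is at most $L'+L_0-1\le L$, and the error is $O(1/(mL))$.

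\subsection{Round elimination}

We now show that no local rule separates more scales than this, even by using all $m$ coordinates together.

A \emph{body} is a nonempty closed convex set $K=-K$ in $\Rb^m$. It may be unbounded or lower-dimensional. It contains $0$ in its relative interior. Its \emph{lineality space} is the largest linear subspace it contains, and $K$ is the sum of this subspace and a compact subset of $K$. Put $h=m(m+1)$.

\begin{lemma} \label{lemhelly}
Let $(K_\alpha)$ be a nonempty family of bodies.
\begin{enumerate}
\item If a compact set $E$ lies in the closed convex hull of $\bigcup_\alpha K_\alpha$, then $E\subseteq2m\conv\bigcup_{\alpha\in J}K_\alpha$ for some $J$ with $|J|\le h$.
\item If a body $F$ with $0$ in its interior contains $\bigcap_\alpha K_\alpha$, then $\bigcap_{\alpha\in J}K_\alpha\subseteq2mF$ for some $J$ with $|J|\le h$.
\end{enumerate}
\end{lemma}
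\begin{proof}
Choose a basis of $\spn E$ from $E$ with largest absolute determinant. Points of $E$ have coordinates in $[-1,1]$ in this basis. For each basis vector $v$, the point $v/2$ lies in $\conv\bigcup_\alpha K_\alpha$, because this convex set has $0$ in its relative interior. By Carath\'eodory's theorem, $m+1$ of the bodies suffice for $v/2$. This proves (1).

For (2), the polar $F^\circ$ is compact and lies in the closed convex hull of the polars $K_\alpha^\circ$. Apply (1) and take polars again.
\end{proof}

Fix $q,n_0\ge1$, and from now on consider only skeletons whose labels are at least $n_0$. Put $D=q(h+1)$. A \emph{scheme of range $k$} assigns, to each $k$-view $\tau$ in skeletons of degree $D^k$, bodies $K_0(\tau)\subseteq\dots\subseteq K_q(\tau)$ and a set $I(\tau)\subseteq\{1,\dots,q\}$. We write $K_i(u)$ and $I(u)$ for its values on the view of $u$. For $\eta>0$, the scheme is \emph{$\eta$-separating} if
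\[ K_i(u)\not\subseteq\eta\,n(w)\conv\bigcup_{u'\in N(w)}K_{i-1}(u') \]
for every skeleton of degree $D^k$, receiver $w$, sender $u\in N(w)$ and $i\in I(u)$.

\begin{lemma} \label{lemelim}
Suppose an $\eta$-separating scheme of range $k$ has $|I(\tau)|\ge t$ for all $\tau$. Then $t\le(2k+2)m$. If all its bodies are compact, then $t\le(2k+1)m$.
\end{lemma}
\begin{proof}
Remove from $I(\tau)$ every $i$ for which $K_{i-1}(\tau)$ and $K_i(\tau)$ differ in their span or their lineality space. This removes at most $2m$ indices, and at most $m$ if the bodies are compact.

If $k=0$, there is only one view. A remaining index $i$ would have $K_i\subseteq\lambda K_{i-1}$ for some $\lambda$, which violates separation for large labels. So no index remains, as required.

For $k\ge1$, we turn the pruned scheme into an $\eta/(5m^2)$-separating scheme of range $k-1$, without decreasing the minimum size of the index sets. Both bounds then follow by induction.

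\emph{Lifting.} A skeleton of degree $D^{k-1}$ lifts to one of degree $D^k$. The lift maps onto the original, preserving colors and labels, and each of its nodes has $D$ neighbors above each neighbor of its image. The $(k-1)$-view $\sigma$ of a sender determines the $(k-1)$-view $\hat\sigma$ of the senders above it.

In a skeleton of degree $D^k$, the \emph{edge view} of a sender $u$ and an adjacent receiver $w$ is the isomorphism type of the labeled ball of radius $2k-1$ around $w$, with $u$ marked. It records the labels in the $(k-1)$-view of $u$, and the labels at distance $2k-1$ from $u$ in the branch through $w$. We say that the $k$-view of $u$ \emph{contains} the edge views of the edges at $u$. Let $\Omega(\sigma)$ be the set of edge views whose marked sender has $(k-1)$-view $\hat\sigma$. We need two facts.
\begin{itemize}
\item[(A)] Any set of at most $D$ members of $\Omega(\sigma)$ is contained in a single $k$-view.
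\end{itemize}
Indeed, the branches at a lifted sender come in groups of $D$ isomorphic ones. Each member of $\Omega(\sigma)$ can therefore be produced at any of $D$ edges, by resetting the labels at distance $2k-1$ in that branch only. Use distinct edges for distinct members.

Next let $w$ be a receiver of the smaller skeleton, whose neighbors have $(k-1)$-views $\sigma_1,\sigma_2,\dots$. Let $\hat w$ lie above $w$. Its $D$ edges above the $j$-th edge at $w$ have a common edge view $\omega_j\in\Omega(\sigma_j)$.
\begin{itemize}
\item[(B)] Any set of at most $D$ $k$-views, each containing some $\omega_j$, occurs among the neighbors of a single receiver with label $n(w)$.
\end{itemize}
Assign the views to distinct neighbors of $\hat w$ with matching edge views. Each view is produced by resetting the labels at distance $2k$ from $\hat w$ behind its neighbor. These labels are at distance $2k+1$ from the other neighbors, and do not affect their views.

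\emph{The new scheme.} For an edge view $\omega$, let $K_i(\omega)$ be the closed convex hull of the union of the $K_i(\tau)$ over all $\tau$ containing $\omega$. Define
\[ K'_i(\sigma)=\bigcap_{\omega\in\Omega(\sigma)}K_i(\omega). \]
Put $i$ in $I'(\sigma)$ if every set of at most $h+1$ members of $\Omega(\sigma)$ is contained in some $\tau$ with $i\in I(\tau)$.

For each $i\notin I'(\sigma)$, choose a set that witnesses this. The chosen sets have at most $q(h+1)=D$ members in all. By (A), a single $\tau$ contains them, and then $I(\tau)\subseteq I'(\sigma)$. So the minimum size of the index sets has not decreased.

\emph{Separation.} Suppose the new scheme fails at $w$. In the notation of (B), say that $i\in I'(\sigma_1)$ and
\[ K_i'(\sigma_1)\subseteq\lambda\conv\bigcup_jK'_{i-1}(\sigma_j),\qquad\lambda=\frac{\eta\,n(w)}{5m^2}. \]
Let $M$ be the closed convex hull of the union of the $K_{i-1}(\tau)$ over all $\tau$ containing some $\omega_j$. Since $K'_{i-1}(\sigma_j)\subseteq K_{i-1}(\omega_j)\subseteq M$, the body
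\[ F=\lambda M+(\spn M)^\perp \]
contains $K_i'(\sigma_1)$. It has $0$ in its interior. By Lemma~\ref{lemhelly}(2), there are at most $h$ members $\omega$ of $\Omega(\sigma_1)$ whose bodies $K_i(\omega)$ have their intersection inside $2mF$.

As $i\in I'(\sigma_1)$, some $\tau$ with $i\in I(\tau)$ contains these members as well as $\omega_1$. Thus $K_i(\tau)\subseteq2mF$. By the pruning, $\spn K_i(\tau)=\spn K_{i-1}(\tau)\subseteq\spn M$. Therefore $K_i(\tau)\subseteq2m\lambda M$.

Write $K_i(\tau)=U+E$, with $U$ its lineality space and $E\subseteq K_i(\tau)$ compact. By Lemma~\ref{lemhelly}(1), $E\subseteq4m^2\lambda M_0$, where $M_0$ is the convex hull of $K_{i-1}(\tau)$ and at most $h$ further bodies $K_{i-1}(\tau')$, each $\tau'$ containing some $\omega_j$. By the pruning again, $U\subseteq K_{i-1}(\tau)\subseteq M_0$. Being a subspace, $U$ also lies in $m^2\lambda M_0$. Hence
\[ K_i(\tau)\subseteq5m^2\lambda M_0=\eta\,n(w)M_0. \]
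By (B), $\tau$ and the views $\tau'$ occur together around a receiver with label $n(w)$. This contradicts the assumption that the given scheme is $\eta$-separating.
\end{proof}

\subsection{The lower bound}

It remains to prove Theorem~\ref{thmcont}(1), which also gives the lower bounds in (2) and (3). Since the bound decreases in $m$ and $L$, we may take them to be the exact parameters of $e$, after adding $0\cdot\Dia1$ if $e$ has no aggregation. Set
\[ q=mL+1,\quad k=\Bigl\lfloor\frac{L-1}2\Bigr\rfloor,\quad n_0=2^{m+1}(b+5m^2),\quad\eta=\frac1{2^{m+1}b}. \]
For senders $u$ in skeletons of degree $\Delta=D^k$, define
\[ Y_i(u)=\phi(S(u)|X^i),\qquad K_i(u)=\conv(Y_i(u)-Y_i(u)), \]
and $I(u)=\{1,\dots,q\}$. By Lemma~\ref{lemrealize}, the $Y_i(u)$ are continua, and this is a scheme of range $k$ with compact bodies. Since $q>(2k+1)m$, Lemma~\ref{lemelim} says that it is not $\eta$-separating. So there are an index $i$ and a receiver, with label $N\ge n_0$ and neighbors $u_1,\dots,u_\Delta$, such that
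\[ K_i(u_1)\subseteq\eta NK,\qquad K=\conv\bigcup_jK_{i-1}(u_j). \]

Put $Q_j=Y_{i-1}(u_j)$ and $\lambda=\eta N$. Then $Y_{i-1}(u_1)\subseteq Y_i(u_1)\subseteq Q_1+\lambda K$, and $2^{-m}N\ge b(\lambda+1)+5m^2$. Let $c$ be $2^{-m}$-deep in $N\sum_j\conv Q_j$.

For each $l\in\{i-1,i\}$, choose $b$ states in $S(u_1)|X^l$ whose features cover $Z^l$. Lemma~\ref{lemcomp} completes them to $N$ states from each $S(u_j)$ with total message $c$, where all added features lie in $X^{i-1}$. Lemma~\ref{lemrealize}(3) turns these into an extension of level $l$.

In both extensions $w_0$ receives the total $c$, so $e$ has the same value at $v_0$. Now \eqref{eqgap}, with $\theta=0$, gives $\dist_X(e,T)\ge\nu_T/(2q)$. \qed

\section{Concluding remarks} \label{seconc}

Our lower bounds use max networks only through Lemma~\ref{lemcontext}. They apply unchanged to any GFMT that satisfies its conclusion. Lemma~\ref{lemrealize} does not depend on the target at all, beyond the choice of a context and a feature range, and it may be useful for other inexpressibility results about MPLang.

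Some quantitative questions remain. For $\Tmax$ on $[0,1]$ and fixed odd depth $L$, the optimal error is asymptotic to $1/(2mL)$ as $m$ grows. With unrestricted depth, we have only located the coefficient of $1/m^2$ between $1/2$ and $2$. We also do not know whether the degree in Theorem~\ref{thmexact} can be made polynomial in $m$ for every max network.

Finally, max networks cannot see multiplicities. Allowing the $j$-th largest message as an aggregate gives a numerical counterpart of graded modal logic. It shares nontrivial functions with MPLang, for instance functions that inspect the neighbors only at nodes of degree two. Describing this intersection exactly would be a natural analogue, for real features, of the theorem of Barcel\'o et al.~\cite{barcelo}.

\end{document}
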